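\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\av}{\mathbb{E}_n}
\newcommand{\ty}{\tilde y}
\newcommand{\Bb}{\bar B}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{\sc\Large PENALIZED QUASI-LIKELIHOOD LAG SELECTION\\
IN TIME SERIES MODELS WITH LONG MEMORY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Penalized estimation of a long ARCH model can select a block of short
lags followed by a few isolated long lags. Nielsen and Rahbek (2023) read this
pattern as evidence of long memory. We prove that the reading is correct for ARCH
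and autoregressive models with non-negative, hyperbolically decreasing
coefficients: under moment conditions, the ratio of the longest selected lag to
the number of selected lags diverges if and only if the process has long memory.
This holds for every memory parameter $d\in(0,1/2)$, with up to as many candidate
lags as observations. We then describe the selected set, for $d<1/4$ in the ARCH
case. With tuning parameter $\lambda$, the block has length of order
$\lambda^{-1/(1+d)}$ and the longest lag is of order $\lambda^{-1/(1-d)}$. Between
these scales the selected lags are isolated, their density is proportional to the
true coefficients, and their estimates are all asymptotically equal to one
explicit number. In particular, $d$ can be estimated consistently from the list of
selected lags alone.
\end{abstract}

\section{Introduction}

This paper asks which lags are selected by penalized quasi-maximum likelihood when
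the coefficients are constrained to be non-negative and the data have long memory.
The question comes from Nielsen and Rahbek (2023). They extend the oracle property
of Fan and Li (2001) to parameters on the boundary, and then fit an autoregressive
conditional heteroskedastic (ARCH) model with 130 candidate lags to daily S\&P 500
returns. The selected lags are
\begin{equation}\label{eq:sp}
1,2,\dots,11,\qquad 33,\quad 56,\quad 61,\quad 71,\quad 120,
\end{equation}
and they take the last five as a sign of long memory. Their theory, which assumes
a sparse true model of fixed dimension, does not cover this interpretation. Nor is
it evidently right. In standard long-memory models all coefficients are positive
and decrease with the lag, so one would expect a penalty to keep an initial block
and discard the rest. Gaps would then suggest either a sparse true model or noise.

We show that long memory itself produces the gaps. Let the true coefficients $b_j$
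decrease like $j^{-1-d}$. The process has short memory if $\sum b_j<1$, and long
memory with parameter $d$ if $\sum b_j=1$. For a tuning parameter $\lambda$, put
\begin{equation}\label{eq:J}
J_1=\lambda^{-1/(1+d)},\qquad J_2=\lambda^{-1/(1-d)}.
\end{equation}
In both cases the coefficients fall below $\lambda$ at a lag of order $J_1$. Under
short memory, selection stops at that order. Under long memory it continues to lags
of order $J_2$, for information criteria as well as for the LASSO, SCAD and hard
threshold penalties. For information criteria we also obtain exact constants. The
long lags are isolated, each estimate is asymptotically equal to the same number
$\tau$, and about $\sum_{j>N}b_j/\tau$ lags are selected beyond lag $N$. Thus the
estimate at a long lag is far larger than the true coefficient, and it is the
spacing of these lags that carries the information. Sums of coefficients and the
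shape of the spectral density are nevertheless estimated consistently.

The existing theory addresses different questions. Selection of a sparse true model
is studied by Nardi and Rinaldo (2011) for autoregressive (AR) models, and by
Poignard and Fermanian (2021), Alami Chentoufi (2025) and Zambom and Saunders
(2026) for volatility models. Poskitt (2007) and Ing, Chiou and Guo (2016)
approximate long-memory processes with consecutive lags. Audrino and Knaus (2016)
compare the lags chosen by the LASSO for realized volatility with those of the
heterogeneous AR model. The closest theoretical result is by Ing (2020), who gives
prediction rates for greedy least squares selection with polynomially decaying
coefficients. The rate in Theorem \ref{thm1}(i) has the same form as his. We know of no
earlier result that locates the selected lags under long memory.

Non-negativity is central to our argument. It makes the autocovariance function the
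Green function of a random walk, so that the one-sided optimality conditions on the
boundary can be analyzed with a maximum principle. The results have three main
limitations. The penalty must be slightly heavier than that of the BIC. In the
ARCH case we require moments of high order. Also in that case, Theorem \ref{thm1} covers
all $d<1/2$, but the finer long-memory results are proved only for $d<1/4$.

Section \ref{sec:set} defines the models and estimators, and Section \ref{sec:res}
states the results. Section \ref{sec:emp} returns to the lags in (\ref{eq:sp}).
The proofs are in Appendix \ref{app}.

\section{Setting}\label{sec:set}

Let $\{y_t\}$ be a stationary process satisfying
\begin{equation}\label{eq:model}
y_t=h_t+\varepsilon_t,\qquad h_t=\omega_0+\sum_{j\ge1}b_jy_{t-j},
\end{equation}
where $\{\varepsilon_t\}$ is a martingale difference sequence with variance
$\sigma^2>0$. The coefficients are non-negative, with sum $B\le1$ and tail sums
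$\Bb_N=\sum_{j>N}b_j$. Write $b(z)=\sum b_jz^j$, define $\psi_k$ by
$\sum_{k\ge0}\psi_kz^k=1/(1-b(z))$, and set $\psi_k=0$ for $k<0$. We consider
solutions of the form
\begin{equation}\label{eq:MA}
y_t=\mu+\sum_{k\ge0}\psi_k\varepsilon_{t-k},\qquad \omega_0=(1-B)\mu .
\end{equation}
Their autocovariances are $\sigma^2\gamma(k)$, where
$\gamma(k)=\sum_i\psi_i\psi_{i+k}$.

Given $y_{1-K},\dots,y_n$, we fit $h_t(\theta)=\omega+\sum_{j=1}^K\beta_jy_{t-j}$,
with $\theta=(\omega,\beta')'$ and the convention $\beta_j=0$ for $j>K$. For a loss
function $\ell$, the quasi-log-likelihood and its penalized version are
\[
L_n(\theta)=-\sum_{t=1}^n\ell(y_t,h_t(\theta)),\qquad
Q_n(\theta)=L_n(\theta)-n\sum_{j=1}^Kp(\beta_j;\lambda).
\]
The parameter space is
\[
\Theta_n=\Big\{\theta:\ \omega_L\le\omega\le\omega_U,\ \beta\ge0,\
\sum\nolimits_j\beta_j\le\beta_U\Big\},
\]
with fixed $\omega_U>|\omega_0|$ and $\beta_U>1$, and with $\omega_L$ given in the
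examples below.

Our main penalty is
\begin{equation}\label{eq:IC}
p(x;\lambda)=\lambda^2\,\ind(x>0).
\end{equation}
Maximizing $Q_n$ then amounts to minimizing the information criterion (IC)
$-2L_n+g_nk$ over all subsets of lags, where $k$ is the number of lags and
$g_n=2n\lambda^2$. This is the exhaustive search that Nielsen and Rahbek (2023) use
as the benchmark for their faster algorithms. We also treat their three continuous
penalties. These have $p(0;\lambda)=0$ and derivative $\lambda$ (LASSO),
$2(\lambda-x)^+$ (hard threshold) or $\min\{\lambda,(a\lambda-x)^+/(a-1)\}$ with
$a>2$ (SCAD).

The results apply to the following two models. In each, $\xi_t$ denotes the
centered i.i.d.\ innovation, $D_t(\theta)$ measures the error of fit, and $\iota$
is the information about the coefficient of a remote lag.

\begin{example}[ARCH]\label{ex1}
Let $x_t=h_t^{1/2}z_t$, with $z_t$ i.i.d.$(0,1)$. Put $y_t=x_t^2$ and
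$\xi_t=z_t^2-1$, so that $\varepsilon_t=h_t\xi_t$. For $\mu>0$ the solution is
\begin{equation}\label{eq:Z}
h_t=\mu+\mu\sum_{s<t}\xi_sZ_{s,t},\qquad
Z_{s,t}=\psi_{t-s}+\sum_{s<v<t}\psi_{t-v}\xi_vZ_{s,v}.
\end{equation}
It is non-negative, being the $L^2$ limit of the recursion (\ref{eq:model}) started
from $y_s=\mu$ in the remote past. For $B=1$ it is the finite-variance integrated
ARCH process of Giraitis, Surgailis and \v{S}karnulis (2018). We use the Gaussian
quasi-likelihood, $\ell(y,h)=(\log h+y/h)/2$, and set
\[
\omega_L=1/n,\qquad
D_t(\theta)=\Big(\frac{h_t-h_t(\theta)}{h_t+h_t(\theta)}\Big)^2,\qquad
\iota=\tfrac12E(h_t^{-2})\operatorname{Var}(y_t).
\]
\end{example}

\begin{example}[AR]\label{ex2}
Let $\varepsilon_t=\xi_t$ be i.i.d., and let $\ell(y,h)=(y-h)^2/2$. Set
$\omega_L=-\omega_U$, $D_t(\theta)=(h_t-h_t(\theta))^2$ and
$\iota=\operatorname{Var}(y_t)$. Fractionally integrated noise is the case
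$b(z)=1-(1-z)^d$.
\end{example}

\section{Theoretical Results}\label{sec:res}

We first restrict the coefficients, in the same way for short and long memory.

\begin{assumption}[Coefficients]\label{A1}
The sequence $b_j$ is non-increasing, and $j^{1+d}b_j$ has a finite positive limit
for some $d\in(0,1/2)$.
\end{assumption}

By (\ref{eq:orders}) below, $\gamma(k)$ is then of order $k^{-1-d}$ if $B<1$, and of
order $k^{2d-1}$ if $B=1$. So the process has long memory exactly when $B=1$.

\begin{assumption}[Tuning]\label{A2}
As $n\to\infty$, $n\lambda^2/\log n\to\infty$, and $\lambda\le n^{-\kappa}$ for
some $\kappa>0$. The number of candidate lags satisfies $K\le n$ and
$K/J_2\to\infty$.
\end{assumption}

For instance, $g_n=\log n\log\log n$ and $K=n$ are allowed for every $d$.

\begin{assumption}[Innovations]\label{A3}
In Example \ref{ex2}, $\xi_t$ is sub-Gaussian. In Example \ref{ex1},
$E\exp(cz_t^2)+E|z_t|^{-c}<\infty$ for some $c>0$, and
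\begin{equation}\label{eq:mom}
(q-1)\,\|\xi_t\|_q^2\sum_{k\ge1}\psi_k^2<1
\end{equation}
for some $q\ge q_0$. Here $q_0$ is a finite constant that depends only on $d$ and
$\kappa$.
\end{assumption}

\begin{remark}
Condition (\ref{eq:mom}) gives $Ey_t^q<\infty$, and we have not tried to make $q_0$
small. For given $b$, it holds when $z_t^2$ is close enough to one in $L^q$. For
Gaussian $z_t$ and any $d$ and $q$, it holds for the coefficients
$b_{\lceil j/M\rceil}/M$ with $M$ large. Indeed, their generating function at
$e^{ix}$ has modulus $|b(e^{iMx})\sin(Mx/2)|/|M\sin(x/2)|$. This is at most
$1-c|Mx|^d$ for $|x|\le\pi/M$, and at most $\min\{2^{-1/2},\pi/|Mx|\}$ for
$\pi/M<|x|\le\pi$. Parseval's identity then gives $\sum_{k\ge1}\psi_k^2=O(1/M)$.
\end{remark}

For an estimator $\hat\theta$, let $\hat S=\{j:\hat\beta_j>0\}$. The number of
selected lags, the length of the initial block and the longest lag are
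\[
\hat k=\#\hat S,\qquad \hat\jmath=\max\{j:\{1,\dots,j\}\subset\hat S\},\qquad
\hat m=\max\hat S.
\]
For non-random $\theta$ let $R(\theta)^2=E(h_t-h_t(\theta))^2$. Finally, put
$r^2=J_1\lambda^2=\lambda^{(1+2d)/(1+d)}$. The first theorem shows that long gaps
separate long memory from short memory.

\begin{theorem}[Long lags and long memory]\label{thm1}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\hat\theta$ be any global
maximizer of $Q_n$ over $\Theta_n$ with the IC penalty (\ref{eq:IC}).
\begin{enumerate}
\item[(i)] $\hat k=O_p(J_1)$ and $n^{-1}\sum_{t=1}^nD_t(\hat\theta)=O_p(r^2)$.
\item[(ii)] If $B<1$, then $\hat m/\hat k=O_p(1)$.
\item[(iii)] If $B=1$, then $\hat m/\hat k\pto\infty$. Moreover,
$P(\hat m>1/\lambda)\to1$ and
\[
\max_{1\le N\le2/\lambda}
\bigg|\frac{1-\sum_{j\le N}\hat\beta_j}{\Bb_N}-1\bigg|\pto0 .
\]
\end{enumerate}
\end{theorem}

To locate the lags more precisely, we need the observed information to be close to
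its expectation.

\begin{assumption}[Strength of memory]\label{A4}
If $B=1$, then $d<1/4$ in Example \ref{ex1}, and $J_1\le n^{1-2d-\kappa}$ in
Example \ref{ex2}.
\end{assumption}

In Example \ref{ex2} this follows from Assumption \ref{A2}, for small $\kappa$, when
$d<(\sqrt5-1)/4\approx0.309$. For the remaining $d<1/2$ it asks for a heavier
penalty.

\begin{theorem}[Range of the selected lags]\label{thm2}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $\hat\theta$ be as in Theorem
\ref{thm1}. There are constants $c,C>0$ such that, with probability tending to one,
$R(\hat\theta)\le Cr$, $\hat\jmath\ge cJ_1$, and the following hold.
\begin{enumerate}
\item[(i)] If $B<1$, then $\hat m\le CJ_1$.
\item[(ii)] If $B=1$, then $cJ_2\le\hat m\le CJ_2$, and
\[
\sup_{N\ge0}\Big|\sum_{j>N}\hat\beta_j-\Bb_N\Big|\le CJ_2^{-d},\qquad
cJ_2^{-d}\le1-\sum_j\hat\beta_j\le CJ_2^{-d}.
\]
\end{enumerate}
For each of the LASSO, hard threshold and SCAD penalties, with probability tending
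to one $Q_n$ has a local maximizer in $\Theta_n$ with the same properties.
\end{theorem}

The next theorem gives the size and the density of the long lags. Let
\[
\tau=\lambda\sqrt{2/\iota}=\sqrt{g_n/(n\iota)} .
\]

\begin{theorem}[Isolated lags]\label{thm3}
Let Assumptions \ref{A1}--\ref{A4} hold with $B=1$, let $\hat\theta$ be as in
Theorem \ref{thm1}, and let $N_n/J_1\to\infty$ and $N_n/J_2\to0$. Then
\[
\max_{j\in\hat S,\,j>N_n}\Big|\frac{\hat\beta_j}{\tau}-1\Big|\pto0,\qquad
\min_{\substack{i,j\in\hat S\\ i\ne j,\ j>N_n}}|i-j|\pto\infty,\qquad
\frac{\#\{j\in\hat S:j>N_n\}}{\Bb_{N_n}/\tau}\pto1 .
\]
\end{theorem}

Hence a selected long lag $j$ is overestimated by a factor of order
$(j/J_1)^{1+d}$. It stands in for the many small coefficients around it. Two
features of the process are still recovered.

\begin{corollary}\label{cor1}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $\hat\theta$ be as in Theorem
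\ref{thm1}. Then
\[
\hat d=\frac{\log\hat m-\log\hat\jmath}{\log\hat m+\log\hat\jmath}
\ \pto\ d\,\ind(B=1).
\]
If $B=1$, $0<x_n\le\pi$ and $x_nJ_2\to\infty$, then also
\[
\sup_{x_n\le x\le\pi}
\bigg|\frac{1-\sum_j\hat\beta_je^{ijx}}{1-b(e^{ix})}-1\bigg|\pto0 .
\]
\end{corollary}

\begin{remark}
The two scales have a simple heuristic explanation. Dropping the lags in $(N,2N]$
costs $N^{-1-2d}$ in mean squared error under short memory. Under long memory it
costs $N^{-1}$, because the omitted terms are strongly correlated. Alternatively,
their total weight, of order $N^{-d}$, can be collected in lumps of size $x$. Each
lump costs $\iota x^2/2+\lambda^2$, so the best size is $x=\tau$ and the total cost
is of order $\lambda N^{-d}$. Lumping is the cheaper choice up to $J_1$ in the
first case, and up to $J_2$ in the second.
\end{remark}

\begin{remark}
The long lags improve the rate of convergence. Let $B=1$ and $\beta_j=0$ for
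$j>N$. Identity (\ref{eq:partial}) below and the Cauchy--Schwarz inequality give
$\Bb_N-\Bb_{2N}\le CN^{1/2-d}R(\theta)$, so $R(\theta)^2\ge c/N$. Every model that
uses only the first $O(J_1)$ lags thus has squared error of order at least
$J_1^{-1}$. The selected model has the same order of size, and its squared error is
$O_p(J_1^{-1-2d})$ by Theorem \ref{thm2}.
\end{remark}

\section{The Empirical Illustration Revisited}\label{sec:emp}

The list (\ref{eq:sp}) has the form described in Theorems \ref{thm2} and
\ref{thm3}, with $\hat\jmath=11$, $\hat k=16$ and $\hat m=120$. Under long memory
such a list arises although the true coefficients are monotone, so it gives no
reason to attach a meaning to lag 33 or lag 71 in particular. Corollary \ref{cor1}
offers an explanation for the other finding of Nielsen and Rahbek (2023), that so
few lags reproduce the autocorrelations of squared returns well. It also gives
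\[
\hat d=\log(120/11)/\log(1320)\approx0.33 .
\]
This number is only illustrative. The error bound for $\hat d$ is logarithmic, and the
longest lag is close to the cap $K=130$. Moreover, $0.33$ lies outside the range in
which we prove the corollary for ARCH models, and daily returns are unlikely to
have the moments in Assumption \ref{A3}. Whether these two restrictions can be
removed is left open.

\appendix
\section{Proofs}\label{app}

Several tools are borrowed. The comparison point below is built by Maurey's
sampling argument (Pisier, 1981), and the global likelihood bound follows the
method of Barron and Cover (1991). We measure dependence as in Wu (2005), and Lemma
\ref{lem4} is a reduction argument in the spirit of Ho and Hsing (1997). Marcus and
Rosen (2021) identify covariances of autoregressions with decreasing non-negative
coefficients with Markov potentials. For the first-entrance and last-exit
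decompositions of a random walk, see Spitzer (1976).

\subsection{Notation and preliminaries}

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on
$n$, $\theta$ or any lag. We write $\av$ for the average over $t=1,\dots,n$, and
``w.p.a.1'' for ``with probability approaching one''. Let $\|\cdot\|_*$ be the
$L^{q/C_0}$ norm, and let $X_n\prec a_n$ mean $X_n=O_p(n^{C_0/q}a_n)$. The constant
$C_0$ depends only on $d$, and is increased finitely many times, for instance when
H\"older's inequality is used. In Example \ref{ex2}, $q$ may be taken arbitrarily
large. We choose $q_0$ so that each of the finitely many bounds $X_n\prec n^{-c}$
below, where $c$ depends only on $(d,\kappa)$, gives $X_n=o_p(1)$.

Put $\ty_t=y_t-\mu$. By Markov's inequality, the maximum of $O(n^2)$ variables with
bounded $\|\cdot\|_*$ norms is $\prec1$. In maxima over lags we treat the fixed
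convex combination $\Bb_K^{-1}\sum_{j>K}b_j\ty_{t-j}$ as one more regressor. It
inherits the moment bounds by Minkowski's inequality.

Suppose that $f_k\ge0$, $F=\sum_{k\ge1}f_k<1$ and $f_k\lesssim k^{-a}$. The convolution
powers satisfy $f^{*m}_k\le mF^{m-1}\max_{i\ge k/m}f_i$, and therefore
\begin{equation}\label{eq:conv}
\sum_{m\ge1}f_k^{*m}\lesssim k^{-a}.
\end{equation}
For $B<1$ this gives $\psi_k\asymp b_k$. For $B=1$, $\psi_k$ is the renewal sequence
of the distribution $(b_j)$, and under Assumption \ref{A1} the renewal theorem of
Doney (1997, Theorem B) states that $k\Bb_k\psi_k\to\sin(\pi d)/\pi$. Hence, for
$k\ge0$,
\begin{equation}\label{eq:orders}
\begin{aligned}
&\psi_k\asymp\gamma(k)\asymp(1+k)^{-1-d}&&(B<1),\\
&\psi_k\asymp(1+k)^{d-1},\quad\gamma(k)\asymp(1+k)^{2d-1}&&(B=1).
\end{aligned}
\end{equation}
Splitting the sum at $|i-j|=N$ gives
\begin{equation}\label{eq:tail}
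\sup_j\sum_{i>N}b_i\gamma(j-i)\lesssim
\begin{cases}N^{-1-d},&B<1,\\ N^{d-1},&B=1.\end{cases}
\end{equation}
For $N=K$ this is $o(\lambda)$. We also use the Yule--Walker equations
$\sum_ib_i\gamma(j-i)=\gamma(j)$ for $j\ge1$, and the relations
$J_1\lambda=J_1^{1/2}r=J_1^{-d}$.

Rio (2009, Proposition 2.1) shows that $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$
whenever $p\ge2$ and $E(Y|X)=0$. Thus $\|\sum X_s\|_*^2\lesssim\sum\|X_s\|_*^2$ for
martingale differences $X_s$. Two applications give, for non-random $f_{sv}$,
\begin{equation}\label{eq:bil}
\Big\|\sum_{s\ne v}f_{sv}\varepsilon_s\varepsilon_v\Big\|_*^2
\lesssim\sum_{s,v}f_{sv}^2 .
\end{equation}

Given $\theta$, put $u_j=b_j-\beta_j$ for $j\ge1$, and let $|u|_1$ and $|u|_2$ be
the norms of this sequence. With $u_0=\omega_0-\omega+\mu\sum_{j\ge1}u_j$,
\[
\Delta_t:=h_t-h_t(\theta)=u_0+\sum_{j\ge1}u_j\ty_{t-j}
=u_0+\sum_{k\ge1}a_k\varepsilon_{t-k},\qquad a_k=\sum_{j=1}^k\psi_{k-j}u_j .
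\]
So $R^2=R(\theta)^2=u_0^2+\sigma^2\sum a_k^2$ and $\|\Delta_t\|_*\lesssim R$. Define
\[
U_j=\sum_{i\ge1}u_i\gamma(j-i)=\sigma^{-2}E(\Delta_t\ty_{t-j}).
\]
Applying the filter $1-b(\cdot)$ gives
\begin{equation}\label{eq:inv}
u_j=a_j-\sum_{i<j}b_ia_{j-i},\qquad a_k=U_k-\sum_{i\ge1}b_iU_{k+i}.
\end{equation}
In particular $|u|_2\lesssim R$. If $B=1$, summing the first equation gives
\begin{equation}\label{eq:partial}
\sum_{j=1}^Nu_j=\sum_{k=1}^N\Bb_{N-k}a_k .
\end{equation}

Let $\zeta_t=-\partial_h\ell(y_t,h_t)$, $W_t=\partial_h^2\ell(y_t,h_t)$ and
$\bar w=EW_t$, so that $\iota=\bar w\sigma^2\gamma(0)$. In Example \ref{ex1},
$\zeta_t=\xi_t/(2h_t)$ and $W_t=(1+2\xi_t)/(2h_t^2)$. In Example \ref{ex2},
$\zeta_t=\xi_t$ and $W_t=1$. Maximizing $Q_n$ is the same as minimizing $M_n+P$,
where
\[
M_n(\theta)=\av[\ell(y_t,h_t(\theta))-\ell(y_t,h_t)],\qquad
P(\beta)=\sum_jp(\beta_j;\lambda).
\]
By Lemma \ref{lem2} below, $\max_t|\Delta_t|\prec|u_0|+|u|_1$ uniformly in $\theta$,
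and $\max_th_t^{-1}\prec1$ in Example \ref{ex1}. Suppose that
$|u_0|+|u|_1\le n^{-c}$. Then the third derivative of $\ell(y_t,\cdot)$ between $h_t$
and $h_t(\theta)$ is $\prec1$, uniformly in $t$ and $\theta$. Hence
\begin{equation}\label{eq:taylor}
\big|M_n(\theta)-\av\zeta_t\Delta_t-\tfrac12\av W_t\Delta_t^2\big|
\prec n^{-c}\,\av\Delta_t^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}

\emph{Step 1: a comparison point.} Take $C$ with $b_j\le C\lambda$ for $j>J_1$. Let
$\beta_j^*=b_j$ for $j\le J_1$. Independently for $J_1<j\le K$, let
$\beta_j^*=C\lambda$ with probability $b_j/(C\lambda)$, and $\beta_j^*=0$ otherwise.
With sums restricted to this range, both $\sum u_i^*u_j^*\gamma(i-j)$ and
$(\sum u_j^*)^2$ have expectation $\lesssim\lambda J_1^{-d}=r^2$. The expected number
of non-zero entries is $\lesssim J_1$. Fix a realization for which all three
quantities are at most four times their means. By (\ref{eq:tail}), the lags beyond
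$K$ contribute a variance $\lesssim\lambda\Bb_K\lesssim r^2$.

Let $\omega^*=\max\{\omega_L,\omega_0+\mu\sum_{j\ge1}u_j^*\}$. Then
$|u_0^*|\lesssim r$, because in Example \ref{ex1} the second entry is at least $-Cr$.
For large $n$ we obtain a non-random $\theta^*\in\Theta_n$ with
\begin{equation}\label{eq:star}
R(\theta^*)\lesssim r,\qquad |u^*|_1\lesssim J_1\lambda,\qquad
\#\{j:\beta_j^*>0\}\lesssim J_1 .
\end{equation}
At $\theta^*$ we have $\|\av\zeta_t\Delta_t\|_2\lesssim rn^{-1/2}$ and
$E(1+|W_t|)\Delta_t^2\lesssim r^2$. So (\ref{eq:taylor}) gives
$M_n(\theta^*)=O_p(r^2)$.

\emph{Step 2: an exponential bound.} In this step, in Example \ref{ex1}, replace
$h_t(\theta)$ by $\max\{h_t(\theta),1/n\}$. Let $\Lambda_t$ be the summand of
$M_n(\theta)$, and let $\mathcal F_t=\sigma(\xi_s:s\le t)$. We claim that there are
$c_1,c_2>0$ with
\begin{equation}\label{eq:exp}
E[\exp(-c_1\Lambda_t+c_2D_t(\theta))\mid\mathcal F_{t-1}]\le1 .
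\end{equation}
In Example \ref{ex2}, $\Lambda_t=\xi_t\Delta_t+\Delta_t^2/2$, and the claim follows
from sub-Gaussianity.

In Example \ref{ex1}, put $x=h_t/h_t(\theta)$. Then
$2\Lambda_t=z_t^2(x-1)-\log x$ and $D_t\le\min\{1,(x-1)^2\}$. Let
$f_a(x)=x^aEe^{-az_t^2(x-1)}$. For a small $a_0>0$, $f_{a_0}(x)\to0$ as $x\to0$, by
the exponential moment of $z_t^2$. Also $f_{a_0}(x)\to0$ as $x\to\infty$, by the
negative moment and the bound $e^{-v}\lesssim v^{-2a_0}$. So $f_{a_0}\le1/2$ outside
a compact interval of $(0,\infty)$. There, Jensen's inequality gives
$f_a\le2^{-a/a_0}$ for $a\le a_0$. On the interval,
$|\Lambda_t|\lesssim(1+z_t^2)|x-1|$, and for small $a$ a Taylor expansion gives
\[
f_a(x)\le1-a(x-1-\log x)+Ca^2(x-1)^2\le1-ca(x-1)^2 .
\]
This proves (\ref{eq:exp}).

Consider the points with $|\omega|\le\omega_U$, $\beta\ge0$ and
$\sum\beta_j\le\beta_U$ whose coordinates lie in $n^{-7}\mathbb Z$. At most
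$n^{C(k+1)}$ of them have $k$ non-zero lag coefficients. By (\ref{eq:exp}), Markov's
inequality and a union bound, w.p.a.1 all of them satisfy
\begin{equation}\label{eq:global}
c_1M_n(\theta)\ge c_2\av D_t(\theta)-C(k+1)n^{-1}\log n .
\end{equation}
Rounding an arbitrary $\theta$ towards zero adds no lags. W.p.a.1 all $|y_t|$ and
$|h_t|$ in the sample are at most $n$. Rounding then changes $h_t(\theta)$ by
$O(n^{-5})$, and changes $\Lambda_t$ and $D_t$ by $O(n^{-2})$. Thus (\ref{eq:global})
holds on the whole set
\[
\Theta_n^+=\Big\{\theta:|\omega|\le\omega_U,\ \beta\ge0,\ \sum\beta_j\le\beta_U,\
\text{and } \min_th_t(\theta)\ge1/n\text{ in Example \ref{ex1}}\Big\},
\]
which contains $\Theta_n$.

\emph{Step 3: part (i).} Let $\hat\theta$ maximize $Q_n$ over $\Theta_n$ or over
$\Theta_n^+$. By Step 1, $M_n(\hat\theta)+\lambda^2\hat k\le O_p(r^2)$. Since
$\log n=o(n\lambda^2)$, (\ref{eq:global}) gives
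$\av D_t(\hat\theta)+\lambda^2\hat k=O_p(r^2)$. This proves (i). As
$\max_t|h_t+h_t(\hat\theta)|\prec1$, it also gives, at $\hat\theta$,
\begin{equation}\label{eq:insample}
\av\Delta_t^2\prec r^2 .
\end{equation}

\emph{Step 4: part (iii).} For $N\le2/\lambda$, let
$V_t=\sum_{k=1}^N\Bb_{N-k}\varepsilon_{t-k}$. Then
\[
\|V_t\|_*\lesssim N^{1/2-d},\qquad \|\av V_t\|_*\lesssim N^{1-d}n^{-1/2},\qquad
\|\av\ty_{t-j}\|_*\lesssim n^{d-1/2}.
\]
Write $\av V_t\ty_{t-j}$ as a quadratic form in $\varepsilon$. Its diagonal part is
$\sum_k\Bb_{N-k}\psi_{k-j}\av\varepsilon_{t-k}^2$. The weights are non-negative, and
they sum to $\ind(j\le N)$ by (\ref{eq:partial}). So this part differs from
$\hat\sigma^2\ind(j\le N)$ by $O(N/n)$ in $\|\cdot\|_*$, where
$\hat\sigma^2=\av\varepsilon_t^2\pto\sigma^2$ by ergodicity. By (\ref{eq:bil}), the
off-diagonal part has squared norm
\[
\lesssim n^{-2}\sum_{t,t'}\operatorname{Cov}(V_t,V_{t'})\gamma(t-t')
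\lesssim n^{-1}N^{1-2d}\sum_{|k|<N}\gamma(k)\lesssim N/n .
\]
Centering $V_t$ removes $u_0$, and $|u|_1\le1+\beta_U$. Therefore, uniformly in $N$,
\[
\Big|\av[(V_t-\av V_t)\Delta_t]-\hat\sigma^2\sum_{j=1}^Nu_j\Big|\prec(N/n)^{1/2}.
\]
By (\ref{eq:insample}), the Cauchy--Schwarz inequality and
$N\le2/\lambda\le n^{1/2}$,
\[
\Bb_N^{-1}\Big|\sum_{j=1}^Nu_j\Big|\prec N^{1/2}r+N^{d+1/2}n^{-1/2}
\lesssim J_1^{-d/2}+n^{(2d-1)/4}.
\]
Since $1-\sum_{j\le N}\hat\beta_j=\Bb_N+\sum_{j=1}^Nu_j$, this proves the display in
(iii). Applying it at $N=\lfloor1/\lambda\rfloor$ and at $2N$ shows that $(N,2N]$
contains a selected lag w.p.a.1. As $1/(\lambda J_1)\to\infty$, part (i) gives
$\hat m/\hat k\pto\infty$.

Part (ii) follows from Theorem \ref{thm2}(i) and $\hat k\ge\hat\jmath$, since
Assumption \ref{A4} is void when $B<1$. The proof of that theorem uses only Steps
1--3. \eop

\subsection{Proof of Theorems \ref{thm2} and \ref{thm3}}

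We reduce the problem to the deterministic Lemma \ref{lem1} below. Let
$\alpha_n=n^{-1/2}$ if $B<1$, and $\alpha_n=\max\{n^{-1/2},n^{2d-1}\}$ if $B=1$.
Since $J_1\le n^{1/(2+2d)}$ for large $n$, Assumption \ref{A4} gives
$J_1\alpha_n\le n^{-c}$. By Lemma \ref{lem4}, uniformly in $\theta$ and $j\le K$,
\begin{align}
|(\av-E)W_t\Delta_t\ty_{t-j}|&\prec\alpha_n|u|_1+\alpha_n^{1/2}\big(R+\gamma(j)|u|_1\big),
\label{eq:E1}\\
|(\av-E)W_t\Delta_t^2|+|(\av-E)\Delta_t^2|&\prec\alpha_n|u|_1^2+\alpha_n^{1/2}R\,(R+|u|_1).
\label{eq:E2}
\end{align}
In Example \ref{ex1} we have used $\sum_i|u_i|\gamma(i-k)\lesssim|u|_2\lesssim R$,
which holds because $\gamma$ is square summable there. In Example \ref{ex2} the term
with $\gamma(j)$ is absent.

Choose $c_3=c_3(d,\kappa)>0$ so small that $\delta_n=J_1\lambda n^{c_3}$ satisfies
$\delta_n\le n^{-c_3}$ and $\alpha_n\delta_n\le\lambda n^{-c_3}$. Define
\[
\mathcal N_n=\{\theta:\beta\ge0,\ |u_0|+|u|_1\le\delta_n\}.
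\]
Then $\theta^*\in\mathcal N_n$, and $\mathcal N_n\subset\Theta_n^+$ w.p.a.1.

\emph{Step 1: the rate on $\mathcal N_n$.} On $\mathcal N_n$ the errors in
(\ref{eq:E2}) are $o_p(1)(R^2+\lambda|u|_1)$. By (\ref{eq:score}),
$\av\zeta_t\Delta_t=o_p(\lambda)(|u_0|+|u|_1)$. So (\ref{eq:taylor}) gives, uniformly
on $\mathcal N_n$,
\begin{equation}\label{eq:quad}
M_n(\theta)=\tfrac12EW_t\Delta_t^2+o_p(1)(R^2+\lambda|u|_1+r^2).
\end{equation}
Here $EW_t\Delta_t^2\asymp R^2$ by Lemma \ref{lem3}.

All four penalties satisfy
\[
p(x;\lambda)\ge\min\{\lambda x,\lambda^2\},\qquad
p(x';\lambda)-p(x;\lambda)\lesssim\lambda^2+\lambda|x-x'|.
\]
Let $P_>=\sum_{j>J_1}p(\beta_j;\lambda)$. Since
$\lambda\sum_{1\le j\le J_1}|u_j|\lesssim rR$, we get
$P(\beta^*)-P(\beta)\le C(r^2+rR)-P_>$. Since
$\lambda x\le\min\{\lambda x,\lambda^2\}+x^2$ and $\sum_{j>J_1}b_j^2\lesssim r^2$, we
also get
\[
\lambda|u|_1\lesssim r^2+R^2+P_> .
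\]
Now let $\hat\theta$ minimize $M_n+P$ over $\mathcal N_n$. Comparing it with
$\theta^*$ in (\ref{eq:quad}) gives
\[
cR^2+P_>\le C(r^2+rR)+o_p(1)(R^2+P_>+r^2).
\]
Hence, w.p.a.1, every such minimizer satisfies
\begin{equation}\label{eq:rate}
R\lesssim r,\qquad|u|_1\lesssim J_1\lambda,\qquad\av\Delta_t^2\lesssim r^2 .
\end{equation}
In particular $|u_0|+|u|_1=o(\delta_n)$, so only the constraints $\beta\ge0$ can bind.

\emph{Step 2: global maximizers.} Take the IC penalty and a maximizer over
$\Theta_n^+$. By Step 3 of the previous proof,
\[
|u|_1\le(\hat k+J_1)^{1/2}|u|_2+CJ_1^{-d}=O_p(J_1^{1/2})(R+r).
\]
So (\ref{eq:E2}) gives $R^2\le\av\Delta_t^2+o_p(1)(R+r)^2$. By (\ref{eq:insample}),
$R\prec r$ and $|u|_1\prec J_1\lambda$. Thus, w.p.a.1, every maximizer over
$\Theta_n^+$ lies in $\mathcal N_n$ and is covered by Step 1.

\emph{Step 3: optimality conditions.} Let $\hat\theta$ be as in Step 1. Let $F_j(x)$
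be the value of $M_n$ after $x$ is added to $\hat\beta_j$ and $\mu x$ is subtracted
from $\hat\omega$. This adds $x\ty_{t-j}$ to $h_t(\hat\theta)$. The new point lies in
$\mathcal N_n$ if $|x|\le\tau$ and $x\ge-\hat\beta_j$. By Taylor's formula and
(\ref{eq:rate}),
\[
|F_j'(0)+\av\zeta_t\ty_{t-j}+\av W_t\Delta_t\ty_{t-j}|\prec r^2=\lambda J_1^{-d}.
\]
Apply (\ref{eq:score}), (\ref{eq:E1}) and Lemma \ref{lem3}. Uniformly in $j\le K$,
\begin{equation}\label{eq:grad}
-F_j'(0)=\bar w\sigma^2U_j+o_p(\lambda)+O_p(r)\gamma(j),
\end{equation}
where the last term is absent in Example \ref{ex2}. Similarly, Lemma \ref{lem4} gives
$F_j''(x)=I_j+o_p(1)$, uniformly in $j$ and $|x|\le\tau$, where
$I_j=EW_t\ty_{t-j}^2$. Lemma \ref{lem3} with $\Delta_t=\ty_{t-j}$ shows that
$I_j\asymp1$ and $I_j=\iota+O(\gamma(j))$.

Take $\rho=r\log n$ in Example \ref{ex1} and $\rho=0$ in Example \ref{ex2}. If $B=1$,
then $\rho=o(J_1^{-3d})$, because $r=J_1^{-1/2-d}$ and $d<1/4$ in Example \ref{ex1}.
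We check that the conditions of Lemma \ref{lem1} hold w.p.a.1 when $\eta\to0$ slowly
enough.

For the continuous penalties, $-F_j'(0)\le2\lambda$ for all $j$, and
$-F_j'(0)=p'(\hat\beta_j;\lambda)\ge0$ on $\hat S$. Moreover
$p'(x;\lambda)\ge\lambda$ for $x\le\lambda/2$. Together with (\ref{eq:grad}), these
facts give (\ref{eq:C}).

For the IC penalty, $F_j'(0)=0$ on $\hat S$. Adding a lag cannot improve the
criterion, so $F_j(\tau)-F_j(0)\ge-\lambda^2$ for every $j$. Removing a lag cannot
improve it either, so $F_j(-\hat\beta_j)-F_j(0)\ge\lambda^2$ if
$0<\hat\beta_j\le\tau$. Therefore
\[
-F_j'(0)\le\frac{\lambda^2}{\tau}+\frac{\tau}{2}(I_j+o_p(1)),\qquad
\hat\beta_j\ge\min\Big\{\tau,\ \lambda\sqrt{2/(I_j+o_p(1))}\Big\}
\quad(j\in\hat S).
\]
These give (\ref{eq:C}). For $j>J_1$ we have $I_j=\iota+o(1)$ and
$\rho\gamma(j)=o(\lambda)$. As $\lambda^2=\iota\tau^2/2$ and
$\iota=\bar w\sigma^2\gamma(0)$, they also give (\ref{eq:C2}).

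\emph{Step 4: the intercept.} Lemma \ref{lem1} now gives all the stated properties
of $\hat\beta$. It remains to check that $\hat\theta\in\Theta_n$. We have
$\hat\omega\pto\omega_0$, which suffices except in Example \ref{ex1} with $B=1$. In
that case, w.p.a.1,
\[
\hat\omega=\mu\Big(1-\sum\hat\beta_j\Big)-u_0\ge cJ_2^{-d}-Cr>1/n,
\]
since $r=o(J_1^{-3d})$ and $J_2\le J_1^3$. So $\hat\theta$ is a local maximizer in
$\Theta_n$. For the IC penalty, it follows that the maximum over $\Theta_n^+$ is
attained in $\Theta_n$. Every maximizer over $\Theta_n$ is then a maximizer over
$\Theta_n^+$, and is covered by Step 2. \eop

\begin{lemma}[Selection pattern]\label{lem1}
Let Assumptions \ref{A1} and \ref{A2} hold. For each $n$, let $\beta\in[0,\infty)^K$ be
non-random with support $S$. Put $e_j=\eta\lambda+\rho\gamma(j)$, where $\eta,\rho\ge0$
tend to zero, and $\rho=o(J_1^{-3d})$ if $B=1$. Suppose that
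\begin{equation}\label{eq:C}
U_j\le C_1\lambda+e_j\quad(1\le j\le K),\qquad
U_j\ge-e_j\ \text{ and }\ \beta_j+U_j\ge c_4\lambda-e_j\quad(j\in S),
\end{equation}
with fixed $C_1,c_4>0$. Then, for large $n$, $S$ contains all $j\le cJ_1$, and
$\beta$ satisfies (i) and (ii) of Theorem \ref{thm2}. If $B=1$, then also
\begin{equation}\label{eq:mass}
\Big|\sum_{j=1}^Nu_j\Big|\lesssim\lambda N^{1-2d}+\rho\qquad(N\ge1).
\end{equation}
Suppose in addition that $B=1$ and
\begin{equation}\label{eq:C2}
U_j\le\tau\gamma(0)+\eta\lambda\quad(J_1<j\le K),\qquad
\beta_j\ge\tau-\eta\lambda\quad(j\in S,\ j>J_1).
\end{equation}
Then the three limits in Theorem \ref{thm3} hold, uniformly over such $\beta$.
\end{lemma}

\emph{Proof of Lemma \ref{lem1}:} By (\ref{eq:orders}), $\rho\gamma(j)=o(b_j)$
uniformly in $j\le J_1$, and $e_j=o(\lambda)$ uniformly in $j\ge J_1$. If $B=1$, then
$\rho=o(J_2^{-d})$.

\emph{(a) A random walk.} Let $A=1+\sum b_i^2\le2$ and $\pi_0=0$. For $k\ge1$, let
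$\pi_{\pm k}=(b_k-\sum_ib_ib_{i+k})/A$. Monotonicity of $b$ and $B\le1$ give
$\pi_k\ge0$. Also
\[
|1-b(e^{ix})|^2=A\Big(1-\sum_k\pi_ke^{ikx}\Big),
\]
so $\sum\pi_k\le1$. The $\gamma(k)$ are the Fourier coefficients of the reciprocal
of this function. Abel summation and dominated convergence give
$A\gamma(k)=\sum_{m\ge0}\pi_k^{*m}$. Thus $A\gamma$ is the Green function of a
transient, possibly killed, symmetric random walk on $\mathbb Z$.

Let $T\subset\{1,\dots,K\}$, and start the walk at $j\ge1$. Let $\nu(k)$ be the
probability that its first visit to $T$, time zero included, is at $k$. Let $AG(i)$
be the expected number of visits to $i$ before it enters $T$. By the strong Markov
property,
\begin{equation}\label{eq:markov}
\gamma(j-i)=G(i)+\sum_{k\in T}\nu(k)\gamma(k-i),\qquad i\in\mathbb Z .
\end{equation}
So $0\le G(i)\le\gamma(j-i)$. Also $G=0$ on $T$, and $G(j)\ge1/2$ if $j\notin T$.
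Multiplying by $u_i$ and summing over $i\ge1$ gives
\begin{equation}\label{eq:key}
U_j+\sum_{i\ge1}\beta_iG(i)=\sum_{i\ge1}b_iG(i)+\sum_{k\in T}\nu(k)U_k .
\end{equation}
Taking $i=0$ in (\ref{eq:markov}) shows that $\sum_k\nu(k)e_k\le e_j$. Summing
(\ref{eq:markov}) over $1\le i\le N$, for $N\le j/2$, shows that
\begin{equation}\label{eq:hit}
\sum_{k\le N}\nu(k)\lesssim\frac{N\gamma(j)}{\sum_{0\le k<N/2}\gamma(k)}
\lesssim(N/j)^{1-2d}.
\end{equation}

\emph{(b) A two-sided bound.} With $T=S$, the sum on the left of (\ref{eq:key})
vanishes, and we get $U_j\ge-e_j$ for every $j\ge1$. With $T=\{1,\dots,K\}$,
(\ref{eq:key}) and (\ref{eq:tail}) give $U_j\le C_1\lambda+e_j+o(\lambda)$. Hence
\begin{equation}\label{eq:two}
|U_j|\lesssim\lambda+\rho\gamma(j)\qquad(j\ge1).
\end{equation}
By (\ref{eq:inv}), (\ref{eq:orders}) and the Yule--Walker equations, the same bound
holds for $|a_j|$ and then for $|u_j|$. So $|u_j|<b_j$, and hence $\beta_j>0$, for all
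$j\le cJ_1$.

\emph{(c) The longest lag from above.} Let $m=\max S$, and assume that $m\ge J_1$.
Take $j=m$ and $T=\{k:1\le k\le\delta m\}$. By (\ref{eq:hit}), we can fix $\delta>0$
so small that $C_1\sum\nu(k)\le c_4/4$. The left side of (\ref{eq:key}) is at least
$U_m+\beta_m/2\ge c_4\lambda/2-e_m$. Therefore
\[
c_4\lambda/4-2e_m\le\sum_{i>\delta m}b_i\gamma(m-i).
\]
By (\ref{eq:tail}), $m\lesssim J_1$ if $B<1$, and $m\lesssim J_2$ if $B=1$. In the rest
of the proof $B=1$.

\emph{(d) Partial sums.} By (\ref{eq:inv}) and (\ref{eq:partial}),
$\sum_{j=1}^Nu_j=\sum_{j\ge1}f_jU_j$, where
\[
f_j=\Bb_{N-j}\ind(j\le N)-\sum_{k=1}^{\min(N,j-1)}\Bb_{N-k}b_{j-k}.
\]
For $j\le N$ we have $f_j\ge0$, since $\Bb_{N-k}\le\Bb_{N-j}$ when $k<j$. For $j>N$ we
have $f_j\le0$. Moreover $\sum_jf_j=0$, so
\[
\sum_j|f_j|=2\sum_{j>N}|f_j|=2\sum_{k=1}^N\Bb_{N-k}^2\lesssim N^{1-2d}.
\]
For $u=b$ we have $U_j=\gamma(j)$, so the same identity gives
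$\sum f_j\gamma(j)\le1$. Thus
$\sum|f_j|\gamma(j)\le1+2\sum_{j>N}|f_j|\gamma(j)\lesssim1$, and (\ref{eq:two}) yields
(\ref{eq:mass}).

Note that $\lambda N^{1-2d}=N^{-d}(N/J_2)^{1-d}$. Apply (\ref{eq:mass}) at
$N=\lfloor\delta J_2\rfloor$ and at $2N$, with a new small constant $\delta$. The
errors are then smaller than $\Bb_N-\Bb_{2N}\asymp N^{-d}$, so $m>N$. Next,
$\sum_{j>m}|u_j|=\Bb_m\lesssim J_2^{-d}$. Together with (\ref{eq:mass}) for $N\le m$,
this gives $\sup_N|\sum_{j>N}u_j|\lesssim J_2^{-d}$. The case $N=0$ is the upper bound
on $1-\sum\beta_j$.

\emph{(e) The lower bound on $1-\sum\beta_j$.} Let $H(i)$ be the probability that the
walk from $i$ visits $S$. Decomposing at the last visit gives
$H(i)=\sum_{k\in S}\phi_k\gamma(i-k)$ with $\phi_k\ge0$. Summing $H(i)\le1$ over
$1\le i\le m$ gives $\sum\phi_k\lesssim m^{1-2d}$. Hence $H(i)\le1/2$ for $i\ge Cm$.
Since $H=1$ on $S$,
\[
\sum_ib_iH(i)-\sum_i\beta_i=\sum_k\phi_kU_k\ge-\eta\lambda\sum_k\phi_k-\rho H(0)
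=-o(J_2^{-d}).
\]
So $1-\sum\beta_i\ge\sum b_i(1-H(i))-o(J_2^{-d})\gtrsim J_2^{-d}$.

\emph{(f) Exact constants.} Assume (\ref{eq:C2}). Let $j\in S$ with $j>N_n$, fix an
integer $M$, and take $T=\{1\le k\le K:|k-j|>M\}$. By (\ref{eq:tail}),
$\sum b_iG(i)\lesssim Mb_{j-M}+K^{d-1}=o(\lambda)$. By (\ref{eq:hit}),
$\sum_{k\le J_1}\nu(k)\to0$. So (\ref{eq:C}) and (\ref{eq:C2}) give
$\sum\nu(k)U_k\le\tau\gamma(0)+o(\lambda)$. Since $U_j\ge-o(\lambda)$, (\ref{eq:key})
becomes
\begin{equation}\label{eq:sharp}
\sum_i\beta_iG(i)\le\tau\gamma(0)+o(\lambda).
\end{equation}
By (\ref{eq:markov}), $G(i)\ge\gamma(j-i)-CM^{2d-1}$ for $|i-j|\le M/2$.

Keep only the term $i=j$ in (\ref{eq:sharp}), and let first $n$ and then $M$ tend to
infinity. This gives $\beta_j\le\tau(1+o(1))$ uniformly in $j$, and (\ref{eq:C2}) gives the
matching lower bound. Suppose that another $i\in S$ lay within a fixed distance of $j$.
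The left side of (\ref{eq:sharp}) would then be at least
$\tau(\gamma(0)+\gamma(j-i)-2CM^{2d-1})-o(\lambda)$. As $\gamma(j-i)>0$, this is
impossible for large $M$ and $n$. Finally, (d) gives
$\sum_{j>N_n}\beta_j=\Bb_{N_n}(1+o(1))$, and division by $\tau$ gives the count. \eop

\subsection{Proof of Corollary \ref{cor1}}

W.p.a.1, $cJ_1\le\hat\jmath\le\hat k$, and $\hat k=O_p(J_1)$. So
$\log\hat\jmath=\log J_1+O_p(1)$. Likewise $\log\hat m$ equals $\log J_1+O_p(1)$ if
$B<1$, and $\log J_2+O_p(1)$ if $B=1$. The limit of $\hat d$ follows from (\ref{eq:J}).

For the second claim, note that $|1-b(e^{ix})|\ge\sum b_j(1-\cos jx)\gtrsim x^d$. Fix
$M\ge1$ and let $N=\lceil M/x\rceil$. Summation by parts and (\ref{eq:mass}) give,
w.p.a.1 and uniformly in $x\in[x_n,\pi]$,
\[
\Big|\sum_{j=1}^Nu_je^{ijx}\Big|\lesssim(1+xN)(\lambda N^{1-2d}+\rho)=o(x^d).
\]
By Theorem \ref{thm2}(ii), $\sum_{j>N}|u_j|\lesssim N^{-d}+J_2^{-d}\le(M^{-d}+o(1))x^d$.
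Now let $M\to\infty$. \eop

\subsection{Moment bounds}

Let $\nabla_sX$ be $X$ minus its value when $\xi_s$ is replaced by an independent
copy $\xi_s'$. Put $\mathcal P_sX=E(X|\mathcal F_s)-E(X|\mathcal F_{s-1})$. Then
$\mathcal P_sX=E(\nabla_sX|\mathcal F_s)$, and
\begin{equation}\label{eq:cov}
|\operatorname{Cov}(X,Y)|\le\sum_s\|\nabla_sX\|_2\|\nabla_sY\|_2,\qquad
E(X\varepsilon_s)=E[(\nabla_sX)\varepsilon_s].
\end{equation}

\begin{lemma}[Dependence]\label{lem2}
Let Assumptions \ref{A1} and \ref{A3} hold. If $Y_t$ is one of $h_t$, $y_t$,
$\varepsilon_t$, $\varepsilon_t^2$ and $W_t$, then $\|Y_t\|_*<\infty$ and
$\|\nabla_sY_t\|_*\lesssim\psi_{t-s}$. In Example \ref{ex1}, moreover,
$\|h_t^{-1}\|_*<\infty$, $\|Z_{s,t}\|_*\lesssim\psi_{t-s}$, and for $s<v<t$,
\[
\|\nabla_vZ_{s,t}\|_*+\|\nabla_s\nabla_vW_t\|_*\lesssim\psi_{v-s}\psi_{t-v}.
\]
In that example, replacing all $\xi_v$ with $v\le s$ by independent copies changes $h_t$ by
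$O(\chi_{t-s})$ in $\|\cdot\|_*$, where $\chi_k=(\sum_{l\ge k}\psi_l^2)^{1/2}$.
\end{lemma}

\emph{Proof of Lemma \ref{lem2}:} Example \ref{ex2} is immediate. In Example
\ref{ex1}, put $f_k=(q-1)\|\xi_t\|_q^2\psi_k^2$. Rio's inequality applied to
(\ref{eq:Z}) gives
\[
\|Z_{0,k}\|_q^2\le\psi_k^2+\sum_{0<v<k}f_{k-v}\|Z_{0,v}\|_q^2 .
\]
By (\ref{eq:mom}) and (\ref{eq:conv}), $\|Z_{0,k}\|_q\lesssim\psi_k$. The variable
$Z_{s,t}$ depends only on $\xi_{s+1},\dots,\xi_{t-1}$. So the terms $\xi_sZ_{s,t}$ are
martingale differences in reversed time. This gives $\|h_t\|_q<\infty$ and the last
claim.

Iterating (\ref{eq:Z}) writes $h_t$ and $Z_{s,t}$ as sums of products over
increasing chains of dates. Collecting the chains that pass through a given date
gives
\begin{equation}\label{eq:diff}
\nabla_sh_t=(\xi_s-\xi_s')h_sZ_{s,t},\qquad
\nabla_vZ_{s,t}=(\xi_v-\xi_v')Z_{s,v}Z_{v,t}.
\end{equation}

If $B<1$, then $h_t\ge\omega_0>0$. If $B=1$, the bound
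$b_{j+i}\gtrsim(1+i)^{-1-d}b_j$ gives $h_t\gtrsim(1+i)^{-1-d}h_{t-i}$. So, for small $c$,
$h_t\le cm^{-1-d}$ implies $m^{-1}\sum_{i=0}^{m-1}h_{t-i}\le\mu/2$. This average
differs from $\mu$ by $O(m^{d-1/2})$ in $L^q$. Hence
$P(h_t\le cm^{-1-d})\lesssim m^{q(d-1/2)}$, and $h_t^{-1}$ has all moments of order
less than $q(1-2d)/(2+2d)$.

The remaining bounds follow from (\ref{eq:diff}), the mean value theorem and
H\"older's inequality. For $\nabla_s\nabla_vW_t$, interpolate bilinearly between the
four versions of $h_t$. This gives the bound
$\psi_{v-s}\psi_{t-v}+\psi_{t-s}\psi_{t-v}$, and $\psi_{t-s}\lesssim\psi_{v-s}$. \eop

\begin{lemma}[Expected information]\label{lem3}
Let Assumptions \ref{A1} and \ref{A3} hold. For any non-random $u_0$ and summable
$(u_j)$, we have $EW_t\Delta_t^2\asymp R^2$ and
\[
|EW_t\Delta_t\ty_{t-j}-\bar w\sigma^2U_j|\lesssim R\,\gamma(j),\qquad j\ge1 .
\]
In Example \ref{ex2} the left side is zero.
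\end{lemma}

\emph{Proof of Lemma \ref{lem3}:} Only Example \ref{ex1} needs proof. There
$2EW_t\Delta_t^2=\|\Delta_t/h_t\|_2^2\lesssim R^2$. The reverse bound follows from
$R^2\le\|\Delta_t/h_t\|_2\|\Delta_t\|_4\|h_t\|_4$.

Put $\tilde W=W_0-\bar w$. By (\ref{eq:cov}) and Lemma \ref{lem2},
$|E\tilde W\varepsilon_{-l}|\lesssim\psi_l$ and
$|E\tilde W\varepsilon_{-l}^2|\lesssim\gamma(l)$. For $1\le k<l$, two uses of the
second formula in (\ref{eq:cov}) give
\[
|E\tilde W\varepsilon_{-k}\varepsilon_{-l}|
=\big|E\big[\varepsilon_{-l}\nabla_{-l}(\varepsilon_{-k}\nabla_{-k}W_0)\big]\big|
\lesssim\psi_k\psi_{l-k}.
\]
By (\ref{eq:orders}), $\sum_{k<l}\psi_k^2\psi_{l-k}^2\lesssim\psi_l^2$. The
Cauchy--Schwarz inequality therefore gives
$|E\tilde W\Delta_0\varepsilon_{-l}|\lesssim R\psi_l+\gamma(l)|a_l|$. Multiply by
$\psi_{l-j}$ and sum over $l\ge j$. The first term gives $R\gamma(j)$, and the second
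is $\lesssim\gamma(j)\sum_l\psi_{l-j}|a_l|\lesssim R\gamma(j)$. \eop

\begin{lemma}[Score and observed information]\label{lem4}
Let Assumptions \ref{A1}--\ref{A4} hold. Then, uniformly in $\theta$,
\begin{equation}\label{eq:score}
\max_{j\le K}|\av\zeta_t\ty_{t-j}|=o_p(\lambda),\qquad
\av\zeta_t\Delta_t=o_p(\lambda)(|u_0|+|u|_1).
\end{equation}
Let $\Gamma_{ij}=\gamma(i)+\gamma(j)+\gamma(i-j)$ in Example \ref{ex1}, and
$\Gamma_{ij}=0$ in Example \ref{ex2}. Uniformly in $i,j\ge1$,
\begin{align}
\|(\av-E)W_t\|_*+\|(\av-E)W_t\ty_{t-j}\|_*&\lesssim\alpha_n^{1/2},\label{eq:f1}\\
\|(\av-E)W_t\ty_{t-i}\ty_{t-j}\|_*&\lesssim\alpha_n\log n+\alpha_n^{1/2}\Gamma_{ij}.
\label{eq:f2}
\end{align}
Both bounds remain true with $W_t$ replaced by $1$.
\end{lemma}

\emph{Proof of Lemma \ref{lem4}:} \emph{(a) The score.} Write
$\zeta_t\ty_{t-j}=\xi_tv_{tj}$, with $v_{tj}$ predictable, and put
$x=(\log n/n)^{1/2}$. For some $c>0$ we have $Ee^{a\xi_t}\le e^{Ca^2}$ when $|a|\le c$. Since
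$\max_{t,j}|v_{tj}|\prec1$, truncating $|v_{tj}|$ at $c/x$ changes nothing w.p.a.1.
The exponential supermartingale and a union bound then give, w.p.a.1 for all
$j\le K$,
\[
x\Big|\sum_t\xi_tv_{tj}\Big|\le Cx^2\sum_tv_{tj}^2+2\log n .
\]
By the Cauchy--Schwarz inequality and $\sum_{|t|\le n}\ty_t^4=O_p(n)$, we have
$\max_j\av v_{tj}^2=O_p(1)$. So the maximum in (\ref{eq:score}) is
$O_p(x)=o_p(\lambda)$. The intercept and the combined lags beyond $K$ give
martingale averages of order $n^{-1/2}$. This proves (\ref{eq:score}).

\emph{(b) A first-order bound.} Let $X_t$ be a product of some of the factors $W_t$,
$\ty_{t-i}$ and $\ty_{t-j}$. By Lemma \ref{lem2},
$\|\mathcal P_sX_t\|_*\lesssim\psi_{t-s}+\psi_{t-i-s}+\psi_{t-j-s}$. For non-random
weights $w_t$, Rio's inequality gives
\begin{equation}\label{eq:first}
\Big\|\sum_tw_t(X_t-EX_t)\Big\|_*^2\lesssim\sum_{t,t'}|w_tw_{t'}|\gamma(t-t').
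\end{equation}
This proves (\ref{eq:f1}), and also (\ref{eq:f2}) when $B<1$.

In Example \ref{ex2}, $\sum_t\ty_{t-i}\ty_{t-j}$ is a quadratic form in i.i.d.\
variables. Its squared coefficients sum to
$\sum_{t,t'}\gamma(t-t')^2\lesssim n^2\alpha_n^2\log n$. So (\ref{eq:f2}) follows from
(\ref{eq:bil}) and from Rio's inequality for the centered diagonal. There remains
Example \ref{ex1} with $B=1$ and $d<1/4$.

\emph{(c) Reduction.} Let $i\le j$, and write $X_t=Y_1Y_2Y_3$, with factors $W_t$ (or
$1$), $\ty_{t-i}$ and $\ty_{t-j}$. Their dates are $t_1=t$, $t_2=t-i$ and $t_3=t-j$,
and each $Y_a$ is a smooth function of $(h_{t_a},\xi_{t_a})$. Call an array indexed
by $(s,t)$ \emph{negligible} if its $\|\cdot\|_*$ norm is bounded by a function of
$t-s$ whose sum is bounded uniformly in $i$ and $j$. Since $\chi_k\asymp k^{d-1/2}$ and
$d<1/4$, we have $\sum\psi_k\chi_k<\infty$. Also
$\psi_k\chi_l\lesssim\psi_k\chi_k+\psi_l\chi_l$. Hence $\psi_{t_a-s}\chi_{t_b-s}$,
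restricted to $t_a,t_b>s$, is negligible. So is $\mathcal P_sX_t$ restricted to
$s\in\{t_1,t_2,t_3\}$.

For any other $s<t$, write $X_t=F\,\Pi$. Here $F$ is the product of the factors dated
after $s$, and $\Pi$ is the product of those dated before $s$. Let $\partial_aF$ be the
derivative of $F$ with respect to the argument $h_{t_a}$ of $Y_a$, and put
\[
\dot F=\sum_{a:\,t_a>s}Z_{s,t_a}\partial_aF .
\]
By Taylor's formula and (\ref{eq:diff}), $\nabla_sF=(\xi_s-\xi_s')h_s\dot F$, up to an
error of norm $\lesssim\sum_{a,b}\psi_{t_a-s}\psi_{t_b-s}$. This error is negligible.
Now replace all $\xi_v$ with $v\le s$ by independent copies. This leaves the
$Z_{s,t_a}$ unchanged. By Lemma \ref{lem2} it changes $\dot F$ by a negligible amount,
and the new variable is independent of $\mathcal F_s$. Consequently
\begin{equation}\label{eq:proj}
\mathcal P_sX_t=m_{t-s}\,\varepsilon_s\Pi+\text{negligible},\qquad
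m_{t-s}=E\dot F,\qquad |m_{t-s}|\lesssim\sum_a\psi_{t_a-s}.
\end{equation}

When $s<t_3$ we need a better bound on $m_{t-s}$. Each term of $\dot F$ then contains
an undifferentiated factor $Y_b$ with $b\in\{2,3\}$, which has mean zero. Write the
term as $Y_bY'$, and let $a'$ be the index other than $a$ and $b$. Lemma \ref{lem2}
and the inequality $\psi_k\psi_l\lesssim\psi_{k+l}(\psi_k+\psi_l)$ give
\[
\|\nabla_vY'\|_2\lesssim\psi_{t_a-s}(\psi_{v-s}+\psi_{t_a-v}+\psi_{t_{a'}-v}).
\]
Moreover $\sum_v\psi_{v-s}\psi_{t_b-v}\lesssim(t_b-s)^{2d-1}\lesssim\chi_{t_b-s}$. So
(\ref{eq:cov}) gives
\begin{equation}\label{eq:m}
|m_{t-s}|\lesssim\Gamma_{ij}\sum_a\psi_{t_a-s}+\text{negligible},\qquad s<t_3 .
\end{equation}

\emph{(d) Summation.} By Rio's inequality,
$\|\sum_t(X_t-EX_t)\|_*^2\lesssim\sum_s\|\sum_t\mathcal P_sX_t\|_*^2$. Negligible arrays
contribute $O(n)$ to the right side, by Young's inequality. In (\ref{eq:proj}), $\Pi$
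equals $1$ for $s<t_3$, $\ty_{t-j}$ for $t_3<s<t_2$, and $\ty_{t-i}\ty_{t-j}$ for
$t_2<s<t_1$. Split $\Pi$ into its mean and a centered part.

The three means are $1$, $0$ and $\sigma^2\gamma(i-j)$. By (\ref{eq:m}) and
(\ref{eq:proj}), they contribute
\[
\lesssim n+\Gamma_{ij}^2\sum_{t,t'}\gamma(t-t')\lesssim n+\Gamma_{ij}^2n^{1+2d}.
\]
For the centered parts, fix $s$ and apply H\"older's inequality and (\ref{eq:first}),
with weights $m_{t-s}$, in each of the last two ranges. They contribute
\[
\lesssim\sum_s\sum_{t,t'}|m_{t-s}m_{t'-s}|\gamma(t-t')
\lesssim\sum_{a,b}\sum_{t,t'}\gamma(t_a-t_b')\gamma(t-t')\lesssim n,
\]
because $\gamma$ is square summable. Thus
$\|(\av-E)X_t\|_*\lesssim n^{-1/2}+n^{d-1/2}\Gamma_{ij}$, which implies (\ref{eq:f2}).
\eop

\section*{References}

\begin{description}
\item \textsc{Alami Chentoufi, R.} (2025): ``Penalized Convex Estimation in Dynamic
Location-Scale Models'', MPRA Paper 124750.

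\item \textsc{Audrino, F. and S.D. Knaus} (2016): ``Lassoing the HAR Model: A Model
Selection Perspective on Realized Volatility Dynamics'', \emph{Econometric Reviews},
35, 1485--1521.

\item \textsc{Barron, A.R. and T.M. Cover} (1991): ``Minimum Complexity Density
Estimation'', \emph{IEEE Transactions on Information Theory}, 37, 1034--1054.

\item \textsc{Doney, R.A.} (1997): ``One-Sided Local Large Deviation and Renewal
Theorems in the Case of Infinite Mean'', \emph{Probability Theory and Related
Fields}, 107, 451--465.

\item \textsc{Fan, J. and R. Li} (2001): ``Variable Selection via Nonconcave
Penalized Likelihood and its Oracle Properties'', \emph{Journal of the American
Statistical Association}, 96, 1348--1360.

\item \textsc{Giraitis, L., D. Surgailis and A. \v{S}karnulis} (2018): ``Stationary
Integrated ARCH($\infty$) and AR($\infty$) Processes with Finite Variance'',
\emph{Econometric Theory}, 34, 1159--1179.

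\item \textsc{Ho, H.-C. and T. Hsing} (1997): ``Limit Theorems for Functionals of
Moving Averages'', \emph{Annals of Probability}, 25, 1636--1669.

\item \textsc{Ing, C.-K.} (2020): ``Model Selection for High-Dimensional Linear
Regression with Dependent Observations'', \emph{Annals of Statistics}, 48,
1959--1980.

\item \textsc{Ing, C.-K., H.-T. Chiou and M. Guo} (2016): ``Estimation of Inverse
Autocovariance Matrices for Long Memory Processes'', \emph{Bernoulli}, 22,
1301--1330.

\item \textsc{Marcus, M.B. and J. Rosen} (2021): \emph{Asymptotic Properties of
Permanental Sequences: Related to Birth and Death Processes and Autoregressive
Gaussian Sequences}. Cham: Springer.

\item \textsc{Nardi, Y. and A. Rinaldo} (2011): ``Autoregressive Process Modeling via
the Lasso Procedure'', \emph{Journal of Multivariate Analysis}, 102, 528--549.

\item \textsc{Nielsen, H.B. and A. Rahbek} (2023): ``Penalized Quasi-Likelihood
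Estimation and Model Selection in Time Series Models with Parameters on the
Boundary'', \emph{arXiv:2302.02867}.

\item \textsc{Pisier, G.} (1981): ``Remarques sur un r\'esultat non publi\'e de
B.~Maurey'', \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole
Polytechnique, expos\'e 5.

\item \textsc{Poignard, B. and J.-D. Fermanian} (2021): ``High-Dimensional Penalized
ARCH Processes'', \emph{Econometric Reviews}, 40, 86--107.

\item \textsc{Poskitt, D.S.} (2007): ``Autoregressive Approximation in Nonstandard
Situations: The Fractionally Integrated and Non-Invertible Cases'', \emph{Annals of
the Institute of Statistical Mathematics}, 59, 697--725.

\item \textsc{Rio, E.} (2009): ``Moment Inequalities for Sums of Dependent Random
Variables under Projective Conditions'', \emph{Journal of Theoretical Probability},
22, 146--163.

\item \textsc{Spitzer, F.} (1976): \emph{Principles of Random Walk}, 2nd ed. New York:
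Springer.

\item \textsc{Wu, W.B.} (2005): ``Nonlinear System Theory: Another Look at
Dependence'', \emph{Proceedings of the National Academy of Sciences}, 102,
14150--14154.

\item \textsc{Zambom, A.Z. and B. Saunders} (2026): ``Consistent Variable Selection
for GARCH-X Models'', \emph{arXiv:2604.25894}.
\end{description}

\end{document}
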